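\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eP}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ua}{\underline{\alpha}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\pf}{\noindent\textit{Proof:}\quad}
\newcommand{\boX}{\hfill$\Box$}

\newtheorem{prop}{Proposition}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\title{\LARGE\bf A Mass Balance Proof of Monotonicity\\ for Actuated Dissipative Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zlotnik, Misra, Vuffray and Chertkov that densities in a discretized dissipative flow network increase with the initial state and the nodal injections. The maximum of two solutions satisfies a mass balance inequality at every node, and the theorem follows by adding these inequalities. No Jacobian, comparison theorem, perturbed system or first crossing time is used. We assume positive, continuously differentiable compression ratios, dissipation functions that are nondecreasing in the density gradient, and a Lipschitz bound on one scalar function, the total rate at which the discretization creates mass. These assumptions follow from the original ones, which include a Lipschitz vector field. They also admit the square-root friction law for gas at positive densities, even when flows reverse. The same accounting of mass proves monotonicity for continuously differentiable solutions of the underlying partial differential equations.
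\end{abstract}

\section{Introduction}\label{sec:intro}

A pipeline operator must schedule compressors before knowing how much gas will be withdrawn. Density limits must then hold for a continuum of withdrawal profiles. If densities depend monotonically on injections, it is enough to check two extreme profiles.

Zlotnik, Misra, Vuffray and Chertkov \cite[Proposition 2]{zmvc} proved this monotonicity for a lumped-element model of an actuated network. They differentiate the vector field, check the signs in its Jacobian, and cite the Kamke--M\"uller theorem \cite{kamke,hirsch}. Later treatments of discretized networks follow the same route \cite{mvz,baker}. For the partial differential equations (PDEs) themselves, monotonicity was obtained in \cite{mvzc} by excluding first crossing points in four lemmas, assuming that a perturbed problem has solutions that converge to the given one.

The Jacobian calculation is brief because the comparison of trajectories is left to the cited theorem. The usual proof of that theorem integrates the sign conditions along segments, perturbs the system to make the inequalities strict, excludes a first contact, and removes the perturbation by continuous dependence. The version with inputs in \cite{angeli} uses tangent cones and an invariance theorem. A short argument of Mierczy\'nski \cite{mier} avoids perturbing the system, but it treats linear equations with strictly positive data, so its use here would require a linearization and a limit.

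In this paper we compare the trajectories directly, in two steps. The componentwise maximum of two solutions obeys a mass balance inequality at each node. Summing over all nodes gives $\dot W\le CW$ for the mass $W$ by which this maximum exceeds the solution with the larger data, and hence $W=0$. Only one-variable calculus is needed. Regularity in the state is used for the sum of the equations alone, so the result is somewhat stronger than that of \cite{zmvc}.

The ingredients have a long history. That a maximum of subsolutions is a subsolution is the basis of Perron's method. Taking a maximum and then a total mass is the device by which Crandall and Tartar \cite{ct} relate order preservation to $L^1$ contraction. Estimating the positive part of a difference is standard for diffusion equations, and appears in \cite{sz} for discrete graphs and in \cite{mt} for metric graphs. Como, Lovisari and Savla \cite{cls} prove an $\ell_1$ contraction principle for flow networks, while taking order preservation from Kamke's theorem. Closest to our hypothesis is the work of Herzog \cite{herzog}, who proves uniqueness and a difference estimate for continuous quasimonotone systems under a one-sided Lipschitz condition on a single linear functional. Our contribution is to combine these ideas into a direct proof of the network theorem. None of the cited results is used in it.

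Section \ref{sec:model} recalls the continuum model, and Section \ref{sec:nodal} writes its discretization as a mass balance. Section \ref{sec:mono} contains the main proof and its continuum counterpart. Section \ref{sec:app} treats feedback and robust feasibility, and Section \ref{sec:conc} concludes.

\section{Actuated Dissipative Flows on Networks}\label{sec:model}

We use the model of \cite{zmvc}. Let $(\cV,\cE)$ be a finite oriented graph without isolated nodes, and write $\partial_+j=\{i:(i,j)\in\cE\}$ and $\partial_-j=\{k:(j,k)\in\cE\}$. The edge $(i,j)$ is a pipe $[0,L_{ij}]$. For $t\in[0,T]$, its density $\rho_{ij}\ge0$ and mass flux $\phi_{ij}$ satisfy
\begin{align}
\partial_t\rho_{ij}+\partial_x\phi_{ij}&=0,\label{eq:cont}\\
\phi_{ij}+f_{ij}(t,\rho_{ij},\partial_x\rho_{ij})&=0,\label{eq:diss}
\end{align}
where $f_{ij}:[0,T]\times\bR_+\times\bR\to\bR$ is the dissipation function.

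Node $j$ has a density $\rho_j(t)\ge0$ and receives an injection $q_j(t)$, which is negative for a withdrawal. The pipes are coupled by
\begin{gather}
q_j(t)=\sum_{k\in\partial_-j}\phi_{jk}(t,0)-\sum_{i\in\partial_+j}\phi_{ij}(t,L_{ij}),\label{eq:kirch}\\
\rho_{ij}(t,0)=\ua_{ij}\rho_i(t),\qquad \rho_{ij}(t,L_{ij})=\oa_{ij}\rho_j(t).\label{eq:comp}
\end{gather}
The compression ratios $\ua_{ij}(t)$ and $\oa_{ij}(t)$ are positive, and equal $1$ where there is no compressor. Two solutions that we compare always share the same dissipation functions and the same compression laws. Inequalities and maxima of vectors are taken componentwise.

\section{Nodal Mass Balance on a Refined Network}\label{sec:nodal}

Cut the pipes into segments of length approximately $\eP$, each inheriting the dissipation function of its pipe. Number the nodes of the refined graph $1,\dots,n$, and use the notation above for this graph. The nodal dynamics of \cite{zmvc} are
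\begin{equation}\label{eq:ode}
\dot\rho_j=\frac{2}{\eP\alpha_j}\bigl(F_j(t,\rho)+q_j\bigr)-\frac{\dot\alpha_j}{\alpha_j}\rho_j,
\end{equation}
where $\alpha_j=\sum_{i\in\partial_+j}\oa_{ij}+\sum_{k\in\partial_-j}\ua_{jk}$, the ratios are of class $C^1$, and
\begin{align}
F_j(t,\rho)={}&\sum_{k\in\partial_-j}f_{jk}\Bigl(t,\ua_{jk}\rho_j,\frac{\oa_{jk}\rho_k-\ua_{jk}\rho_j}{\eP}\Bigr)\nonumber\\
&-\sum_{i\in\partial_+j}f_{ij}\Bigl(t,\oa_{ij}\rho_j,\frac{\oa_{ij}\rho_j-\ua_{ij}\rho_i}{\eP}\Bigr)\label{eq:F}
\end{align}
is the net inflow from the segments adjacent to $j$. With $c_j=\eP\alpha_j/2>0$, the mass held at node $j$ is $c_j\rho_j$. Multiplying \eqref{eq:ode} by $c_j$ gives the equivalent balance
\begin{equation}\label{eq:mass}
\frac{\rd}{\rd t}(c_j\rho_j)=F_j(t,\rho)+q_j .
\end{equation}
A \emph{solution} is an absolutely continuous map $\rho:[0,T]\to\bR_+^n$ that satisfies \eqref{eq:mass} almost everywhere. In particular, piecewise continuous injections are allowed.

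The two ends of a segment evaluate its flux at different densities in \eqref{eq:F}, so the scheme need not conserve mass exactly.

\begin{df}[Mass Defect]\label{def:defect}
The \emph{mass defect} is $D(t,\rho)=\sum_{j=1}^nF_j(t,\rho)$. We call it \emph{Lipschitz on a box} $B\subset\bR_+^n$, that is, on a product of intervals, if there is a constant $K$ such that
\begin{equation}\label{eq:lip}
|D(t,z)-D(t,y)|\le K\sum_{j}|z_j-y_j|
\end{equation}
for all $t\in[0,T]$ and $y,z\in B$.
\end{df}

\section{Monotonicity of the Flow Dynamics}\label{sec:mono}

\subsection{Nodal Dynamics}

The property to be proved is the following \cite[Definition 3]{zmvc}.

\begin{df}[Monotone Parameterized Dynamics]\label{def:mono}
System \eqref{eq:ode} is \emph{monotone parameterized} with respect to $q$ if, for every $t$, solutions $\rho^1,\rho^2$ with injections $q^1,q^2$ satisfy $\rho^1(t)\le\rho^2(t)$ whenever $\rho^1(0)\le\rho^2(0)$ and $q^1\le q^2$ on $[0,t]$.
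\end{df}

\begin{prop}[Monotonicity of Nodal Densities]\label{prop:main}
Let the compression ratios be positive and $C^1$, and let each $f_{ij}(t,u,v)$ be nondecreasing in $v$. Let $\rho^1,\rho^2$ solve \eqref{eq:ode} on $[0,T]$ with injections $q^1\le q^2$, and take values in a box on which $D$ is Lipschitz. If $\rho^1(0)\le\rho^2(0)$, then $\rho^1\le\rho^2$ on $[0,T]$.
\end{prop}

\pf The function $z=\max(\rho^1,\rho^2)$ is absolutely continuous and stays in the box. At almost every $t\in(0,T)$, it is differentiable and both solutions satisfy \eqref{eq:mass}.

Fix such a $t$ and a node $j$, and choose $s\in\{1,2\}$ with $z_j(t)=\rho_j^s(t)$. The nonnegative function $c_jz_j-c_j\rho_j^s$ vanishes at $t$, and hence so does its derivative. Thus
\begin{equation}\label{eq:sub}
\frac{\rd}{\rd t}(c_jz_j)=F_j(t,\rho^s)+q_j^s\le F_j(t,z)+q_j^2 .
\end{equation}
The inequality holds because passing from $\rho^s$ to $z$ fixes the density at $j$ and can only raise the others. This can only increase the first sum in \eqref{eq:F} and decrease the second.

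Subtract \eqref{eq:mass} for $\rho^2$ from \eqref{eq:sub} and add over all $j$. By \eqref{eq:lip}, the excess mass $W=\sum_jc_j(z_j-\rho_j^2)\ge0$ satisfies
\begin{equation}\label{eq:W}
\dot W\le D(t,z)-D(t,\rho^2)\le CW
\end{equation}
almost everywhere, with $C=K/\min_{j,t}c_j(t)$. So $e^{-Ct}W$ is nonincreasing. Since $W(0)=0$, we get $W\equiv0$, that is, $z=\rho^2$. \boX

\medskip
This is the whole proof. The next three remarks concern only its hypotheses.

\begin{rem}[The Original Theorem]\label{rem:orig}
Proposition 2 of \cite{zmvc} assumes positive $C^k$ ratios with $k\ge1$, and differentiable $f_{ij}$ with $\partial_vf_{ij}>0$. It concerns parameterized control systems, whose vector field is Lipschitz by \cite[Definition 2]{zmvc}, and its state space is $\bR_+^n$. If $g_j$ denotes the right side of \eqref{eq:ode}, then
\[
D=\sum_j\bigl(c_jg_j+\dot c_j\rho_j-q_j\bigr).
\]
As $c_j$ and $\dot c_j$ are bounded, \eqref{eq:lip} holds on $\bR_+^n$. Applying Proposition \ref{prop:main} on each interval $[0,t]$ therefore gives the original theorem in full. Since trajectories are bounded, it is also enough that the vector field be locally Lipschitz in $\rho$, uniformly in $t$. This is automatic when the $f_{ij}$ are $C^1$.
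\end{rem}

\begin{rem}[Turbulent Friction]\label{rem:gas}
Slow isothermal flow of an ideal gas corresponds to $f_{ij}(t,u,v)=\gamma_{ij}\operatorname{sgn}(v)\sqrt{u|v|}$ with constants $\gamma_{ij}>0$. This function is neither differentiable nor Lipschitz at zero flow, so it lies outside the hypotheses of \cite{zmvc}. However, a segment with end densities $a=\ua_{ij}\rho_i$ and $b=\oa_{ij}\rho_j$ contributes to $D$ the amount
\[
f_{ij}\bigl(t,a,\tfrac{b-a}{\eP}\bigr)-f_{ij}\bigl(t,b,\tfrac{b-a}{\eP}\bigr)
=-\frac{\gamma_{ij}|b-a|^{3/2}}{\sqrt{\eP}\,(\sqrt a+\sqrt b)},
\]
which is $C^1$ for $a,b>0$. Hence $D$ is Lipschitz on every compact box of positive densities. Proposition \ref{prop:main} thus applies to all strictly positive solutions, whether or not flows stop or reverse.
\end{rem}

\begin{rem}[Some Regularity Is Needed]
Condition \eqref{eq:lip} cannot be replaced by mere differentiability of the $f_{ij}$. Take a single segment $(1,2)$, unit ratios, $\eP=2$, $T=1/4$ and $q=(-1,1)$. Let $\chi$ be smooth and vanish outside $(0,2)$, with $\chi(1)=1$. Put $\beta(t)=8t^3+t^4$, $f(0,u,v)=v$, and for $t>0$
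\[
f(t,u,v)=v+(24t^2+8t^3)\,\chi\bigl((u-1)/\beta(t)\bigr).
\]
The last term is $O(t^2)$ uniformly in $u$, so $f$ is differentiable everywhere, and $\partial_vf=1$. Substitution shows that both $(1,3)$ and $(1+\beta(t),3+t^4)$ solve \eqref{eq:ode}. They have the same data, whereas monotonicity would force them to coincide.
\end{rem}

\subsection{Continuum Dynamics}

In \cite{zmvc}, the passage to the PDEs rests on assumed convergence of the discretization. The excess mass gives the PDE statement directly. No Lipschitz condition is needed, because the PDEs conserve mass exactly. We call a solution of \eqref{eq:cont}--\eqref{eq:comp} \emph{classical} if $\rho_{ij}\in C^1([0,T]\times[0,L_{ij}])$, each $\phi_{ij}(t,\cdot)$ is in $C^1([0,L_{ij}])$, and the equations hold pointwise.

\begin{prop}[Monotonicity of Edge Densities]\label{prop:pde}
Let the compression ratios be positive, and let each $f_{ij}(t,u,v)$ be nondecreasing in $v$. Consider two classical solutions with $\rho_{ij}^1(0,\cdot)\le\rho_{ij}^2(0,\cdot)$ on every edge. Suppose that for each $j$ and $t$, either $q_j^1(t)\le q_j^2(t)$ or $\rho_j^1(t)\le\rho_j^2(t)$. Then $\rho_{ij}^1\le\rho_{ij}^2$ on every edge at all times.
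\end{prop}

\pf On each edge put $w=\rho_{ij}^1-\rho_{ij}^2$ and $\psi=\phi_{ij}^1-\phi_{ij}^2$. The excess mass is now $W=\sum_{\cE}\int\max(w,0)\,\rd x$, and $W(0)=0$. For fixed $x$, the function $\max(w,0)$ is Lipschitz in time, with derivative $\mathbf 1_{w>0}\,\partial_tw$ almost everywhere. By \eqref{eq:cont} and Fubini's theorem,
\begin{equation}\label{eq:Wpde}
W(\tau)=\int_0^\tau\Bigl(-\sum_{\cE}\int_{\{w>0\}}\partial_x\psi\,\rd x\Bigr)\rd t .
\end{equation}

Fix a time and an edge $[0,L]$. The set $\{w>0\}$ has at most countably many components, and one with endpoints $a<b$ contributes $\psi(a)-\psi(b)$ to the integrand. If $w(a)=0$, then the densities agree at $a$ and $\partial_xw(a)\ge0$, so $\psi(a)\le0$ by \eqref{eq:diss}. Likewise $w(b)=0$ implies $\psi(b)\ge0$. An endpoint at which $w\ne0$ is an end of the edge. Therefore
\[
-\int_{\{w>0\}}\partial_x\psi\,\rd x\le\psi(0)\mathbf 1_{w(0)>0}-\psi(L)\mathbf 1_{w(L)>0}.
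\]

By \eqref{eq:comp}, $w$ is positive at an edge end exactly when $\rho_j^1>\rho_j^2$ at the adjacent node $j$. Adding over the edges and using \eqref{eq:kirch}, we bound the integrand in \eqref{eq:Wpde} by
\[
\sum_{j:\,\rho_j^1>\rho_j^2}(q_j^1-q_j^2)\le0 .
\]
Hence $W\equiv0$, and $w\le0$ by continuity. \boX

\begin{rem}
Condition \eqref{eq:comp} was used only to match signs at the nodes. The proof is unchanged if each end density is any time-dependent, strictly increasing function of its nodal density. It thus yields \cite[Theorem 1]{mvzc} without the assumptions of uniqueness and of stability under perturbation made there.
\end{rem}

\section{Application to Feedback and Robust Control}\label{sec:app}

\subsection{Local Feedback Policies}

Suppose that each ratio at node $j$ is set by a positive $C^1$ policy $\kappa(\rho_j)$, which may differ between segment ends. Substitute these policies in \eqref{eq:F}. The mass at node $j$ is $m_j(\rho_j)$, where $m_j(v)=\frac{\eP}{2}\sum v\kappa(v)$ and the sum runs over the segment ends at $j$. The closed-loop dynamics are
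\begin{equation}\label{eq:fb}
\frac{\rd}{\rd t}m_j(\rho_j)=F_j(t,\rho)+q_j .
\end{equation}
The condition $(v\kappa(v))'>0$ of \cite[Corollary 3]{zmvc} makes each end density increase with its nodal density, which is what our proof uses.

\begin{cor}[Monotonicity under Feedback]
Suppose that every policy satisfies $(v\kappa(v))'>0$ on $\bR_+$, and that each $f_{ij}$ is nondecreasing in its last argument. Let $\rho^1,\rho^2$ solve \eqref{eq:fb} in a box on which the closed-loop defect is Lipschitz. If $q^1\le q^2$ and $\rho^1(0)\le\rho^2(0)$, then $\rho^1\le\rho^2$ on $[0,T]$.
\end{cor}

\pf Repeat the proof of Proposition \ref{prop:main} with $m_j(v)$ in place of $c_jv$. Since $m_j$ and the end densities are increasing in $v$, the argument for \eqref{eq:sub} is unchanged. For $W=\sum_j(m_j(z_j)-m_j(\rho_j^2))$, inequality \eqref{eq:W} holds with $C=K/c$. Here $c>0$ is the minimum of the $m_j'$ on a compact interval containing all densities of both solutions. \boX

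\subsection{Robust Feasibility}

Fix an initial state and open-loop ratios, and assume that the ratios and dissipation functions are as in Proposition \ref{prop:main}. Let $q^-\le q\le q^+$. Suppose that the corresponding solutions $\rho^-,\rho,\rho^+$ of \eqref{eq:ode} exist on $[0,T]$ and lie in a box on which $D$ is Lipschitz. Two applications of the proposition give $\rho^-\le\rho\le\rho^+$. The constraints
\[
\rho_{\min}\le\rho^-(t),\qquad \rho^+(t)\le\rho_{\max},\qquad t\in[0,T],
\]
therefore enforce the density limits for every such $q$. This is the reduction behind the robust optimal control formulation of \cite{zmvc}. By Remark \ref{rem:gas}, it is also valid for strictly positive solutions under the turbulent friction law.

\section{Conclusions}\label{sec:conc}

The monotonicity theorem of \cite{zmvc} follows from writing the nodal dynamics as a mass balance and summing that balance for the maximum of two solutions. Given positive $C^1$ compression ratios, the argument needs only dissipation that is nondecreasing in the density gradient and a Lipschitz mass defect. For classical solutions of the PDEs there is no defect, and the same excess mass gives monotonicity without a Lipschitz condition. All of these statements compare given solutions. Existence of solutions and convergence of the discretization are not addressed.

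\begin{thebibliography}{99}

\bibitem{zmvc} A. Zlotnik, S. Misra, M. Vuffray, and M. Chertkov. Monotonicity of actuated flows on dissipative transport networks. arXiv:1511.07585, 2015.

\bibitem{kamke} E. Kamke. Zur Theorie der Systeme gew\"ohnlicher Differentialgleichungen. II. \emph{Acta Mathematica}, 58:57--85, 1932.

\bibitem{hirsch} M. W. Hirsch and H. L. Smith. Monotone dynamical systems. In \emph{Handbook of Differential Equations: Ordinary Differential Equations}, vol. II, pages 239--357. Elsevier, 2005.

\bibitem{mvz} S. Misra, M. Vuffray, and A. Zlotnik. Monotonicity properties of physical network flows and application to robust optimal allocation. arXiv:2007.10271, 2020.

\bibitem{baker} L. S. Baker, S. R. Kazi, and A. Zlotnik. Transitions from monotonicity to chaos in gas mixture dynamics in pipeline networks. arXiv:2303.17692, 2023.

\bibitem{mvzc} S. Misra, M. Vuffray, A. Zlotnik, and M. Chertkov. Monotone order properties for control of nonlinear parabolic PDE on graphs. arXiv:1601.05102, 2016.

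\bibitem{angeli} D. Angeli and E. D. Sontag. Monotone control systems. \emph{IEEE Transactions on Automatic Control}, 48(10):1684--1698, 2003.

\bibitem{mier} J. Mierczy\'nski. A simple proof of monotonicity for linear cooperative systems of ODEs. arXiv:1304.6562, 2013.

\bibitem{ct} M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78:385--390, 1980.

\bibitem{sz} P. S\"urig and X. Zhao. Leibenson's equation on graphs. arXiv:2608.15168, 2026.

\bibitem{mt} J. M. Maz\'on and J. Toledo. Doubly nonlinear diffusion equations on metric graphs. arXiv:2604.12589, 2026.

\bibitem{cls} G. Como, E. Lovisari, and K. Savla. Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing. arXiv:1308.1993, 2013.

\bibitem{herzog} G. Herzog. On quasimonotone increasing systems of ordinary differential equations. \emph{Portugaliae Mathematica}, 57(1):35--43, 2000.

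\end{thebibliography}

\end{document}
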